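# Boosting VC Classes with an Average Margin Distribution Oracle in Fewer than $\epsilon^{-2/3}$ Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

In the boosting scheme of Mitsuboshi, Hatano and Takimoto, the base learner answers a distribution over the $m$ examples with the margin vector of a Gibbs mixture of base hypotheses. For a base class of VC dimension $r$, their iteration bound for soft margin optimization is $O((r\ln m)/\epsilon^2)$. The best known bound, $\tilde O(\epsilon^{-2/3})$, uses a stronger oracle and is optimal for unstructured classes. We show that finite VC dimension lowers the exponent. We give a deterministic booster that finds $\epsilon$-approximate primal and dual solutions with $\tilde O(\epsilon^{-2r/(3r+1)})$ calls to the average margin distribution oracle. For decision stumps over $\mathbb R^p$, the same booster makes $\tilde O(p^{1/4}/\sqrt\epsilon)$ calls. Both results follow from one bound in terms of the weighted singular values of the margin matrix. For confidence-rated hypotheses, this bound is optimal up to logarithmic factors at every polynomial rate of decay of the singular values. For binary classes of large VC dimension $r$, we show that the optimal exponent is $2/3-\Theta(1/r)$, even for randomized boosters.

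## 1. Introduction

The $\ell_1$-norm regularized soft margin problem is a linear program with one variable for each base hypothesis. A booster solves it while reaching the hypotheses only through a base learner. When the base class is large, the number of calls to this learner is the main measure of cost.

LPBoost [3] and ERLPBoost [15] ask for a hypothesis of maximum edge, and ERLPBoost needs $O(\ln(m)/\epsilon^2)$ calls. Mitsuboshi, Hatano and Takimoto [12] proposed a base learner that returns an average margin distribution instead. They implemented it in time linear in the size of a decision diagram (NZDD) for the class. Their iteration bound is still of order $\epsilon^{-2}$, and the VC dimension enters it only as a factor. Their oracle is the gradient of a softmax function, so Nesterov's method [13] reduces the bound to $\tilde O(1/\epsilon)$. Karmarkar, O'Carroll and Sidford [5] recently solved general matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, which is optimal [6, 16]. Their method works with explicit vectors indexed by all the hypotheses.

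Table 1: Number of oracle calls for a class of fixed VC dimension $r$, omitting logarithmic factors.

| | ERLPBoost [15] | Frank-Wolfe [12] | Smoothing [13] | Karmarkar et al. [5] | This paper |
|---|---|---|---|---|---|
| Calls | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-2/3}$ | $\epsilon^{-2r/(3r+1)}$ |
| Subproblem | Entropy min. | Sorting | Entropic projection | Saddle point | Saddle point |
| Oracle | Max edge | Average vector | Average vector | Matrix-vector | Average vector |

This paper shows how the complexity of the base class governs the exponent of $\epsilon$ in the scheme of [12]. Let $s_k$ be the largest value that the $k$-th singular value of the margin matrix takes when the examples and the hypotheses are weighted by probability distributions. We prove that $\tilde O(k)$ calls achieve accuracy $s_k/k$. The booster does not need to know the numbers $s_k$. For arbitrary classes, this gives the exponent $2/3$ of [5] with the weaker oracle. For every class of finite VC dimension, it gives a strictly smaller exponent. For stumps and decision trees of fixed depth, it gives the exponent $1/2$. In contrast, a base learner that returns one stump per call must be called $\Omega(1/\epsilon)$ times, even for a single feature [1]. We also prove lower bounds, which match for confidence-rated classes and match up to the constant in $\Theta(1/r)$ for binary ones. We leave that constant open.

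The algorithm is built from known parts. It is a level method [8] whose trial points minimize a hybrid of the logarithmic barrier and Vaidya's volumetric barrier [7, 14]. Bubeck and Lee [2] proposed a line search toward the volumetric center. Our search also includes several earlier iterates, as in the multi-point steps of [5]. The decay rate $k^{-1/2-1/(2r)}$ is familiar from discrepancy theory [11] and was used for boosting in [1]. Rates faster than Nesterov's are also known when the feasible set and the norm of smoothness are mismatched [9], whereas here both are given by the $\ell_1$ norm. Our main step is to show that the search makes the Gibbs mixtures move slowly, so that the cuts lie too close to a low-dimensional subspace for the barrier to keep growing.

Our bounds count oracle calls. Between calls, the booster solves explicit convex subproblems whose size does not involve the number of hypotheses. We assume that they are solved exactly. They cost more than the sorting step of [12], and we make no claim about practical running time.

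## 2. Preliminaries

For $\nu\in[1,m]$, let $\Delta_{m,\nu}=\{d\in[0,1/\nu]^m:\|d\|_1=1\}$, and let $\Delta_m=\Delta_{m,1}$. Square roots, quotients and maxima of vectors are taken coordinatewise. We write $\sigma_k(M)$ for the $k$-th largest singular value of $M$, which is zero if $k$ exceeds the rank. The notation $\tilde O,\tilde\Omega$ hides powers of the logarithm of the problem size and of $1/\epsilon$. For distributions $z,z'$ we use the standard inequality
$$\|\sqrt{z'}-\sqrt z\|_2^2\le \mathrm{KL}(z'\|z).\tag{1}$$

**Soft margin optimization.** Let $S=((x_1,y_1),\dots,(x_m,y_m))$ be a sample with labels in $\{-1,+1\}$. Hypotheses are either *binary*, with values in $\{-1,+1\}$, or *confidence-rated*, with values in $[-1,1]$. The margin vector of $h$ is $u^h=(y_ih(x_i))_{i=1}^m$. Let $U\in[-1,1]^{m\times n}$ have as columns the distinct margin vectors of the base class $H$. We assume $2\le m,n<\infty$. The soft margin of a weight vector $w\in\Delta_n$ is
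$$\rho(w)=\min_{d\in\Delta_{m,\nu}}d\cdot Uw .$$
A pair $(w,d)\in\Delta_n\times\Delta_{m,\nu}$ is an *$\epsilon$-solution* if $\max_h d\cdot u^h-\rho(w)\le\epsilon$. By duality, $w$ is then $\epsilon$-optimal for the soft margin problem and $d$ is $\epsilon$-optimal for its dual.

**The base learner.** For $\eta>0$, define the softmax edge and the Gibbs weights
$$J(d)=\frac1\eta\ln\sum_h e^{\eta\,d\cdot u^h},\qquad w(d)_h=e^{\eta(d\cdot u^h-J(d))},$$
where $h$ ranges over the columns of $U$. The average margin distribution of [12] is $\nabla J(d)=Uw(d)$. A base learner *with error $\zeta$* answers a query $d\in\Delta_{m,\nu}$ with some $g\in[-1,1]^m$ such that $\|g-\nabla J(d)\|_\infty\le\zeta$. The booster learns about $H$ only from these answers. Its output $w$ is a convex combination of the Gibbs weights at its queries.

We use two standard facts. The difference $J(d)-d\cdot\nabla J(d)$ is the entropy of $w(d)$ divided by $\eta$, so
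$$d\cdot\nabla J(d)\le\max_h d\cdot u^h\le J(d)\le d\cdot\nabla J(d)+\frac{\ln n}{\eta}.\tag{2}$$
Direct substitution and the $\eta$-smoothness of $J$ give
$$J(d')-J(d)-\nabla J(d)\cdot(d'-d)=\frac1\eta\mathrm{KL}\big(w(d)\,\|\,w(d')\big)\le\frac\eta2\|d'-d\|_1^2.\tag{3}$$

## 3. A new iteration bound

We first state the bound for a general margin matrix and then evaluate it for specific base classes.

### 3.1. Formulation

Define
$$s_k=\max_{\mu\in\Delta_m,\ \omega\in\Delta_n}\sigma_k\big(\mathrm{diag}(\sqrt\mu)\,U\,\mathrm{diag}(\sqrt\omega)\big),\qquad \kappa=\min\{k\ge1:\eta s_k\le k\}.$$

**Theorem 3.1** *Let $\epsilon\in(0,1]$, $\nu\in[1,m]$ and $\eta\ge(2/\epsilon)\ln n$. Given only $m,\nu,\epsilon$ and $\eta$, the deterministic Algorithm 1 finds an $\epsilon$-solution with*
$$O\big(\kappa\ln^9(m\eta)\big)$$
*calls to the base learner. It tolerates an error $\zeta$ with $\ln(1/\zeta)=O(\ln(m\eta))$.*

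Thus logarithmically many bits per coordinate of each answer suffice. We have not optimized the power of the logarithm.

### 3.2. Base classes

We say that $U$ has *covering dimension at most $r$* if the following holds for every $\mu\in\Delta_m$ and every integer $j\ge1$: there are $j$ vectors such that each column of $U$ is within $L_2(\mu)$-distance $4e\,j^{-1/(2r)}$ of one of them. This is the usual uniform entropy condition, and it also applies to confidence-rated classes. The factorization norm $\gamma_2(U)$ is the least value of $\max_i\|a_i\|_2\max_h\|b_h\|_2$ over vectors satisfying $u_i^h=a_i\cdot b_h$.

**Lemma 3.1**

1. *Every $U$ satisfies $s_k\le k^{-1/2}$ and $s_k\le\gamma_2(U)/k$.*
2. *If the covering dimension is at most $r$, then $s_{2j}\le4e\,j^{-1/2-1/(2r)}$.*
3. *A binary class of VC dimension at most $r$, where $r\ge1$, has covering dimension at most $r$.*
4. *Axis-parallel decision trees of depth $D$ over $\mathbb R^p$ satisfy $\gamma_2(U)\le\big(2\sqrt p\,(\lceil\log_2m\rceil+1)\big)^D$.*

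Solving $\eta s_k\le k$ in each case gives the following bounds.

**Corollary 3.1** *Up to the factor $\ln^9(m\eta)$, Algorithm 1 makes*

- *$O(\eta^{2/3})$ calls for every class,*
- *$O(1+\sqrt{\eta\,\gamma_2(U)})$ calls for every class, and*
- *$O(\eta^{2r/(3r+1)})$ calls for covering dimension at most $r$.*

*For a binary class of VC dimension $r\le m$, Sauer's lemma allows $\eta=(2r/\epsilon)\ln(em/r)$, and the number of calls is*
$$O\left(\Big(\frac{r\ln(em/r)}{\epsilon}\Big)^{\frac{2r}{3r+1}}\ln^9\frac m\epsilon\right).$$
*For decision trees of fixed depth $D$ over $\mathbb R^p$, it is $\tilde O(p^{D/4}/\sqrt\epsilon)$. Stumps are the case $D=1$.*

One call can be simulated by one product with $U^\top$ and one with $U$. Hence the same bounds hold for the matrix-vector complexity of zero-sum games. They improve on [5] whenever $s_k$ decays polynomially faster than $k^{-1/2}$.

## 4. Algorithm for our bound

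Let $R$ be the least power of two with $R\ge C_0\ln(m\eta)$, where $C_0\ge2^{12}$ is a sufficiently large absolute constant. We allow the error $\zeta=\eta^{-5}R^{-18}$.

The booster keeps a lower estimate $\rho_-$ and an upper estimate $\rho_+$, and narrows them by a sequence of *tests*. It also keeps a power of two $k$, which is a guess for the relevant dimension. A test uses the parameters
$$\tau=\frac{\rho_++\rho_-}2,\qquad\beta=\frac{\rho_+-\rho_-}4,\qquad T=kR^2,\qquad\delta=\frac\beta T .$$
It starts from the current dual solution $d_0$. In iteration $t\le T$, it computes a *center* $z_t$ and then searches for a query $d_t$, with answer $g_t$. The test succeeds as soon as
$$g_t\cdot d_t\le\tau+\beta\qquad\text{or}\qquad\min_{z\in\Delta_{m,\nu}}\max_{j\le t}g_j\cdot z\ge\tau-\beta .\tag{4}$$
The first condition improves the dual solution, and the second improves the primal one. If neither occurs in $T$ iterations, the test *fails* and $k$ is doubled. Appendix A gives the pseudocode and the proofs.

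### 4.1. Computation of the query

The query $d_t$ approximately minimizes $J$ over the convex hull of
$$P_t=\{z_t\}\cup\{d_{t-2^l}: l\ge0,\ 2^l\text{ divides }t\}.$$
This set has constant size on average. The next lemma shows that the search needs few calls and no values of $J$.

**Lemma 4.1** *Let $p_0,\dots,p_l\in\Delta_{m,\nu}$ with $l\ge1$. Let $\eta\ge1$, $\delta\in(0,1]$ and $\zeta\le\delta^2/(128\eta)$. With $O(l^2\ln(2l\eta/\delta))$ calls, one can find a query $d$ in the convex hull of these points whose answer $g$ satisfies $g\cdot(d-p_i)\le\delta$ for all $i$.*

### 4.2. Computation of the center

Each answer defines a cut with slack $\xi_j(z)=\tau-g_j\cdot z$. Let
$$Z_t=\{z\in\Delta_{m,\nu}:\xi_j(z)>0\text{ for all }j\le t\}.$$
For $\mu\in\mathbb R^m_{\ge0}$ and $\xi\in\mathbb R^t_{>0}$, define the volumetric term
$$V_t(\mu,\xi)=\frac12\ln\det\Big(I_m+\sum_{j\le t}\frac{\mathrm{diag}(\sqrt\mu)\,g_jg_j^\top\,\mathrm{diag}(\sqrt\mu)}{\xi_j^2}\Big).$$
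Let $\bar z_t=\max(z_1,\dots,z_t)$, with $\bar z_0=0$, and let $\psi(z)=\sum_iz_i\ln(mz_i)$. For $z\in Z_t$ and $\pi\in\Delta_m$, set
$$\Phi_t(z,\pi)=k\psi(z)+\frac1{R^2}\sum_{j\le t}\ln\frac2{\xi_j(z)}+V_t\Big(\frac{\bar z_t}k+\frac{t\pi}{k^2},\ \xi(z)\Big).$$
This function is convex in $z$ and concave in $\pi$. We let $(z_{t+1},\pi_t)$ be a saddle point and $\phi_t$ its value. In particular, $z_1$ is uniform and $\phi_0=0$. The variable $\pi$ lets the barrier account for examples on which all centers so far have put little weight.

We call a test *regular* if $k<2^{11}R^5\kappa$. The proof of Theorem 3.1 shows that all tests are regular.

**Lemma 4.2** *In a failed regular test, for all $0\le t<t'\le T$,*
$$\phi_{t'}-\phi_t\ge k\,\mathrm{KL}(z_{t'+1}\|z_{t+1})\qquad\text{and}\qquad\phi_{t+1}-\phi_t\ge\frac1{48R}.$$

So the potential of a failed test grows linearly. This is possible only if the cuts have many independent directions, and the next lemma limits their number.

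**Lemma 4.3** *In a failed regular test, for every $\mu\in\mathbb R^m_{\ge0}$, the matrix $\mathrm{diag}(\sqrt\mu)\,[\nabla J(d_1),\dots,\nabla J(d_T)]$ is within Frobenius distance*
$$24R^3\beta\,\eta s_k\sqrt{\|\mu\|_1}$$
*of a matrix of rank at most $2k$.*

Together, the two lemmas rule out failure once $k$ reaches $2^{10}R^5\kappa$.

## 5. Lower bounds

For confidence-rated classes, the relation between accuracy and $s_k/k$ cannot be improved. This follows by scaling the hard instances of Kornowski and Shamir [6].

**Theorem 5.1** *There is a constant $c>0$ with the following property. Let $(f_k)$ be a positive sequence such that $f_1\le1$ and $\sqrt k f_k$ is nonincreasing. Let $n$ be large and even, $m=n^3$, $\nu=1$ and $\epsilon=cf_n/(n\sqrt{\ln n})$. A deterministic booster that finds an $\epsilon$-solution for every $U\in[-1,1]^{m\times n}$ with $s_k\le f_k$ for all $k$ must make $\Omega(n)$ calls. This holds for every $\eta$, even with exact answers.*

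*In particular, $\tilde\Omega(\epsilon^{-2r/(3r+1)})$ calls are necessary for covering dimension $r$, and $\tilde\Omega(\epsilon^{-1/2})$ calls are necessary when $\gamma_2(U)\le1$.*

Scaling does not preserve binary values. For binary classes we use a reduction from pointer chasing.

**Theorem 5.2** *Fix $r\ge500$. For all sufficiently small $\epsilon$, there is $m=\mathrm{poly}(1/\epsilon)$ such that the following holds for all $\nu\le m/2$, $\eta\le2^{1/\epsilon}$ and $\zeta\ge2^{-1/\epsilon}$. Suppose that a randomized booster finds an $\epsilon$-solution with probability at least $2/3$, for every binary class of VC dimension at most $r$ and every base learner with error $\zeta$. Then it makes $\Omega(\epsilon^{-2/3+107/r})$ calls in the worst case.*

With Corollary 3.1, this places the optimal exponent for binary classes between $\frac23-\frac{107}r$ and $\frac23-\frac2{9r+3}$.

## Appendix A. Algorithm and proofs

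### A.1. Main algorithm

**Algorithm 1:** Level boosting with volumetric centers

**Input:** $m,\nu,\epsilon,\eta$, and access to a base learner.

1. Set $d=(1/m)\mathbf 1$, query $d$, and set $w=w(d)$, $\rho_-=-1$, $\rho_+=1$ and $k=1$.
2. If $\rho_+-\rho_-\le\epsilon/4$, **output** $(w,d)$. Otherwise set $\tau,\beta,T,\delta$ as in Section 4, set $d_0=d$, and discard the cuts of the previous test.
3. **For** $t=1,\dots,T$:
   - Compute a saddle point $(z_t,\pi_{t-1})$ of $\Phi_{t-1}$.
   - Use Lemma 4.1 to find $d_t$ and its answer $g_t$ with $g_t\cdot(d_t-z)\le\delta$ for all $z\in P_t$.
   - If $g_t\cdot d_t\le\tau+\beta$, set $d=d_t$ and $\rho_+=\tau+\beta$, and go to step 2.
   - If some $\alpha\in\Delta_t$ satisfies $\min_{z\in\Delta_{m,\nu}}z\cdot\sum_j\alpha_jg_j\ge\tau-\beta$, set $w=\sum_j\alpha_jw(d_j)$ and $\rho_-=\tau-\beta$, and go to step 2.
4. Double $k$ and go to step 2.

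By the minimax theorem, the two conditions in step 3 are those of (4). The vector $w$ is stored as the list of pairs $(\alpha_j,d_j)$.

We record some estimates. In every test, $\beta>\epsilon/16\ge1/(12\eta)$, because $\eta\ge2\ln2/\epsilon$. Lemma 3.1 gives $\kappa\le\lceil\eta^{2/3}\rceil\le2\eta$. Hence a regular test satisfies
$$T\le\eta R^8,\qquad\delta\ge\frac1{12\eta^2R^8},\qquad\zeta\le\frac{\delta^2}{128\eta},$$
so Lemma 4.1 applies. Let $\Lambda=\ln(m\eta R)$. Then $\ln T$, $\ln(1/\beta)$ and $\ln(1/\delta)$ are $O(\Lambda)$, with constants independent of $C_0$. Since $\Lambda\le R/C_0+\ln R$, we can make $\Lambda/R$ smaller than any given constant by the choice of $C_0$. In particular, we may assume $\log_2T+2\le R$.

If neither condition in (4) holds at iteration $t$, then some $z\in\Delta_{m,\nu}$ has $\xi_j(z)>\beta$ for all $j\le t$. So $Z_t$ is nonempty. Moreover, the new cut excludes the center:
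$$\xi_t(z_t)\le\tau-g_t\cdot d_t+\delta<\delta-\beta\le0.\tag{5}$$

### A.2. Proof of Lemma 4.1

Parametrize the convex hull by $d(\alpha)=p_0+\sum_{i=1}^l\alpha_i(p_i-p_0)$, where $\alpha$ lies in $\Sigma=\{\alpha\in\mathbb R^l_{\ge0}:\sum_i\alpha_i\le1\}$. Let $d^\circ=d(\alpha^\circ)$ minimize $J$ over the hull, and put $\theta=\delta^2/(128\eta)$.

Run the central-cut ellipsoid method from the unit ball, or bisection if $l=1$. If the center $\alpha$ is outside $\Sigma$, cut parallel to a violated facet. Otherwise query $d=d(\alpha)$. Stop if the answer $g$ has the required property. If it does not, keep the halfspace $\{\alpha':g\cdot d(\alpha')\le g\cdot d\}$.

In the last case, $\nabla J(d)\cdot(d-p_i)>\delta-2\zeta\ge\delta/2$ for some $i$. By (3), moving a fraction $\delta/(8\eta)$ of the way from $d$ to $p_i$ decreases $J$ by at least
$$\frac{\delta^2}{16\eta}-\frac{\delta^2}{32\eta}=4\theta.$$
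Convexity gives $\nabla J(d)\cdot(d-d^\circ)\ge4\theta$, and so $g\cdot(d-d^\circ)\ge2\theta$. Every $\alpha'\in(1-\theta)\alpha^\circ+\theta\Sigma$ satisfies $\|d(\alpha')-d^\circ\|_1\le2\theta$, and therefore survives the cut.

Thus all the ellipsoids contain a fixed set of volume $\theta^l/l!$. The initial volume is at most $2^l$, and each step multiplies the volume by at most $e^{-1/(2l+2)}$. The method stops within $O(l^2\ln(2l/\theta))$ steps. ∎

### A.3. Proof of Lemma 4.2

**Properties of the barrier.** The determinant in $V_t$ equals $\det(I_t+\Xi^{-1}N_\mu\Xi^{-1})$, where $\Xi=\mathrm{diag}(\xi)$ and $(N_\mu)_{jj'}=\sum_i\mu_ig_{j,i}g_{j',i}$. Hence $V_t$ is concave and nondecreasing in $\mu$. Expanding in principal minors, the determinant is
$$\sum_{I\subseteq[t]}\det\big((N_\mu)_{I,I}\big)\prod_{j\in I}\xi_j^{-2}.$$
The coefficients are nonnegative, so $V_t$ is convex and nonincreasing as a function of $(\ln\xi_j)_j$. Each $\ln\xi_j(z)$ is concave, so $\Phi_t$ is convex in $z$.

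Adding a cut does not decrease $V_t$. More precisely, let $\mu>0$ and $v\ne0$. The matrix determinant lemma and the Cauchy-Schwarz inequality, applied with the vector $v/\sqrt\mu$, give
$$V_{t+1}\big(\mu,(\xi,\xi_{t+1})\big)\ge V_t(\mu,\xi)+\frac12\ln\left(1+\frac{(g_{t+1}\cdot v)^2/\xi_{t+1}^2}{\sum_iv_i^2/\mu_i+\sum_{j\le t}(g_j\cdot v)^2/\xi_j^2}\right).\tag{6}$$

All terms of $\Phi_t$ are nonnegative, since $\xi_j(z)\le2$. The logarithmic barrier tends to infinity when a slack tends to zero. We may therefore restrict $z$ to a compact convex subset of $Z_t$, and the minimax theorem gives a saddle point. All coordinates of $z_{t+1}$ are positive, since otherwise $\psi$ would have slope $-\infty$ toward the uniform distribution.

**The first inequality.** Fix $t<t'$, and write
$$z=z_{t+1},\qquad z'=z_{t'+1},\qquad v=z-z',\qquad\mu_t=\frac{\bar z_t}k+\frac{t\pi_t}{k^2}.$$
For $j\le t$, let $a_j=g_j\cdot v/\xi_j(z)$. Then $\xi_j(z')=(1+a_j)\xi_j(z)$ and $a_j>-1$. Put
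$$K=k\,\mathrm{KL}(z'\|z),\qquad Y=\sum_{j\le t}\big(a_j-\ln(1+a_j)\big)\ge0 .$$
Let $\lambda_j\ge0$ be minus the partial derivative of $V_t$ with respect to $\ln\xi_j$ at $(\mu_t,\xi(z))$. Since $z$ minimizes $\Phi_t(\cdot,\pi_t)$, the derivative toward $z'$ is nonnegative. This gives
$$k\psi(z')\ge k\psi(z)+K+\sum_{j\le t}(R^{-2}+\lambda_j)a_j .$$

Define clipped slacks $\hat\xi_j=\max(1+a_j,1/3)\,\xi_j(z)$, so that $\hat\xi_j\ge\xi_j(z')$. We have $\ln\max(1+a,1/3)\le a$ for $a>-1$. Convexity in $\ln\xi$ therefore gives
$$V_t(\mu_t,\hat\xi)\ge V_t(\mu_t,\xi(z))-\sum_{j\le t}\lambda_ja_j .$$
We add the last two inequalities and include the logarithmic barrier:
$$k\psi(z')+\frac1{R^2}\sum_{j\le t}\ln\frac2{\xi_j(z')}+V_t(\mu_t,\hat\xi)\ \ge\ \phi_t+K+\frac Y{R^2}.\tag{7}$$
By the monotonicity properties above, the left side is at most $\Phi_{t'}(z',\pi_t)\le\phi_{t'}$. This proves the first inequality.

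**The second inequality.** Now let $t'=t+1$. By (5),
$$0<\xi_{t+1}(z')\le g_{t+1}\cdot v,$$
so $v\ne0$. Let $c_i=(\sqrt{z'_i}-\sqrt{z_i})^2$. By (1), $k\|c\|_1\le K$. Choose $\pi\in\Delta_m$ with $(t+1)\pi=t\pi_t+c/\|c\|_1$. The corresponding weight vector $\mu^+=\bar z_{t+1}/k+(t+1)\pi/k^2$ satisfies
$$\mu^+\ge\mu_t\qquad\text{and}\qquad k\mu^+\ge z+\frac c{k\|c\|_1}.$$
Since $|v_i|\le2\sqrt{c_iz_i}+c_i$, the Cauchy-Schwarz inequality gives
$$v_i^2\le\Big(z_i+\frac{c_i}{k\|c\|_1}\Big)\big(4c_i+k\|c\|_1c_i\big).$$
Hence $\sum_iv_i^2/\mu_i^+\le4K+K^2$.

Next, $a-\ln(1+a)$ is at least $a^2/2$ for $-1<a\le0$, and at least $a^2/(2(1+a)^2)$ for $a\ge0$. It follows that
$$\sum_{j\le t}\frac{(g_j\cdot v)^2}{\hat\xi_j^2}=\sum_{j\le t}\frac{a_j^2}{\max(1+a_j,1/3)^2}\le18Y .$$

We have $\phi_{t+1}\ge\Phi_{t+1}(z',\pi)$. In the volumetric term, replace the first $t$ slacks by $\hat\xi$, which can only decrease it. Then apply (6) with $\mu^+$, use $V_t(\mu^+,\hat\xi)\ge V_t(\mu_t,\hat\xi)$, and apply (7). With $\ln(1+1/x)\ge1/(1+x)$, we obtain
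$$\phi_{t+1}-\phi_t\ge K+\frac Y{R^2}+\frac1{2(1+4K+K^2+18Y)} .$$
If $K\ge1$ or $Y\ge R$, the right side is at least $1/R$. Otherwise it is at least $1/(12+36R)\ge1/(48R)$. ∎

### A.4. Proof of Lemma 4.3

We use the dyadic argument of the Rademacher-Menshov inequality in the following form.

**Lemma A.1** *Let $T=2^q$ and $B\ge1$. Suppose that distributions $p_0,\dots,p_T$ satisfy*
$$\sum_{t\in[T]:\,2^l\mid t}\mathrm{KL}(p_t\|p_{t-2^l})\le B\qquad\text{for each }l=0,\dots,q .$$
*Then $\|\max_tp_t\|_1\le(q+2)^2B$.*

*Proof.* Define the vector $Q_l$ coordinatewise by $Q_l^2=\sum_{t:\,2^l\mid t}(\sqrt{p_t}-\sqrt{p_{t-2^l}})^2$. By (1), $\|Q_l\|_2\le\sqrt B$. Repeatedly deleting the lowest nonzero binary digit leads from any $t$ to $0$ and uses each level $l$ at most once. So $\sqrt{p_t}\le\sqrt{p_0}+\sum_lQ_l$ for every $t$. The right side has Euclidean norm at most $(q+2)\sqrt B$. ∎

Write $w_t=w(d_t)$. If $2^l$ divides $t$, then $d_{t-2^l}\in P_t$, so
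$$\nabla J(d_t)\cdot(d_t-d_{t-2^l})\le\delta+2\zeta\le2\delta.$$
By (3),
$$\mathrm{KL}(w_t\|w_{t-2^l})\le\eta\big(J(d_{t-2^l})-J(d_t)+2\delta\big).$$
For fixed $l$, the sum over the multiples of $2^l$ telescopes.

The algorithm maintains $d\cdot\nabla J(d)\le\rho_++\zeta$. By (2) and $\epsilon<16\beta$, we get $J(d_0)\le\tau+10\beta+\zeta$. Since the test failed, (2) also gives $J(d_T)\ge\tau+\beta-\zeta$. So each telescoped sum is at most
$$\eta(9\beta+2\zeta+2T\delta)\le B:=12\eta\beta .$$
We have $B\ge1$. By Lemma A.1, the vector $\omega=\max_{0\le t\le T}w_t$ satisfies $\|\omega\|_1\le R^2B$.

Split $[T]$ into $k$ consecutive blocks of length $R^2$, and let $t^\circ=R^2\lfloor(t-1)/R^2\rfloor$ be the index just before the block of $t$. Let $W$ be the matrix with columns $(w_t-w_{t^\circ})/\sqrt\omega$. Since $\sqrt{w_j}+\sqrt{w_{j-1}}\le2\sqrt\omega$, inequality (1) gives
$$\Big\|\frac{w_j-w_{j-1}}{\sqrt\omega}\Big\|_2^2\le4\,\mathrm{KL}(w_j\|w_{j-1}).$$
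Each column of $W$ is a sum of at most $R^2$ such increments, and each increment occurs in at most $R^2$ columns. Hence $\|W\|_F^2\le4R^4B$.

Let $M=\mathrm{diag}(\sqrt\mu)\,U\,\mathrm{diag}(\sqrt\omega)$. The matrix in the lemma is the sum of $MW$ and the matrix with columns $\mathrm{diag}(\sqrt\mu)Uw_{t^\circ}$. The latter has rank at most $k$. By the singular value decomposition, $M=M'+M''$ with $\mathrm{rank}\,M'<k$ and
$$\|M''\|_{\rm op}=\sigma_k(M)\le s_k\sqrt{\|\mu\|_1\|\omega\|_1}.$$
The remainder $M''W$ has Frobenius norm at most $2R^3Bs_k\sqrt{\|\mu\|_1}$, which is the stated bound. ∎

### A.5. Proof of Theorem 3.1

**A regular test with $k\ge2^{10}R^5\kappa$ succeeds.** Suppose that it fails. By Lemma 4.2,
$$\phi_T\ge\frac T{48R}=\frac{kR}{48}.\tag{8}$$
There is a point $z^\circ\in\Delta_{m,\nu}$ whose $T$ slacks all exceed $\beta$. Put $\mu=\bar z_T/k+T\pi_T/k^2$ and $G=\mathrm{diag}(\sqrt\mu)[g_1,\dots,g_T]$. Since $\phi_T\le\Phi_T(z^\circ,\pi_T)$,
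$$\phi_T\le k\ln m+k\ln\frac2\beta+\frac12\sum_{i\le T}\ln\Big(1+\frac{\sigma_i(G)^2}{\beta^2}\Big).\tag{9}$$

We first bound $\|\mu\|_1$. Trivially $\|\mu\|_1\le2R^2$ and $\|G\|_F^2\le2R^2T$, so each logarithm in (9) is $O(\Lambda)$. This gives $\phi_T=O(T\Lambda)$, and hence $\phi_T\le TR=kR^3$. By the first inequality of Lemma 4.2, the sequence $z_1,\dots,z_{T+1}$ satisfies the hypothesis of Lemma A.1 with $B=R^3$. Therefore $\|\bar z_T\|_1\le R^5$ and
$$\|\mu\|_1\le\frac{2R^5}k .$$

Now apply Lemma 4.3. We can write $G=G_0+E_1+E_2$, where $\mathrm{rank}\,G_0\le2k$, $E_1$ is the remainder in that lemma, and $E_2$ comes from the error of the base learner. Since $k\ge\kappa$, we have $\eta s_k\le\eta s_\kappa\le\kappa$. Thus
$$\frac{\|E_1\|_F^2}{\beta^2}\le\frac{1152R^{11}\kappa^2}k\le\frac{kR}{900},\qquad\frac{\|E_2\|_F^2}{\beta^2}\le\frac{T\|\mu\|_1\zeta^2}{\beta^2}\le1 .$$
In (9), bound each of the first $2k$ logarithms in the sum by $O(\Lambda)$. For the others, use $\ln(1+x)\le x$ and $\sum_{i>2k}\sigma_i(G)^2\le\|E_1+E_2\|_F^2$. We get
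$$\phi_T\le O(k\Lambda)+\frac{kR}{900}+1 .$$
For large $C_0$, this contradicts (8).

**The number of calls.** The value $k$ starts at $1$ and doubles only after a failure. It therefore stays below $2^{11}R^5\kappa$, and every test is regular.

In iteration $t$, the dimension $l$ in Lemma 4.1 is one more than the exponent of $2$ in $t$. The squares of these dimensions sum to $O(T)$, so a test makes $O(T\Lambda)=O(kR^3)$ calls. Each success multiplies $\rho_+-\rho_-$ by $3/4$, so there are $O(\ln(2/\epsilon))=O(R)$ successful tests. The bounds for the failed tests form a geometric series. The total is $O(\kappa R^9)$.

**Correctness.** The algorithm maintains $d\cdot\nabla J(d)\le\rho_++\zeta$ and $\rho(w)\ge\rho_--\zeta$. At termination, (2) gives
$$\max_hd\cdot u^h-\rho(w)\le\frac\epsilon4+2\zeta+\frac\epsilon2\le\epsilon .\qquad∎$$

## Appendix B. Singular values of base classes

We prove Lemma 3.1. Fix $\mu\in\Delta_m$ and $\omega\in\Delta_n$, and let $M=\mathrm{diag}(\sqrt\mu)\,U\,\mathrm{diag}(\sqrt\omega)$.

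1. We have $\|M\|_F\le1$, so $\sigma_k(M)\le k^{-1/2}$. A factorization $u^h_i=a_i\cdot b_h$ writes $M$ as a product of two matrices with Frobenius norms at most $\max_i\|a_i\|_2$ and $\max_h\|b_h\|_2$. So the singular values of $M$ sum to at most $\gamma_2(U)$.

2. Replace each column of $U$ by the nearest of the $j$ covering vectors. This writes $M$ as a matrix of rank at most $j$ plus a matrix $E$ with $\|E\|_F\le4e\,j^{-1/(2r)}$. Then $\sigma_{2j}(M)\le\sigma_j(E)\le\|E\|_F/\sqrt j$.

3. Let $\theta\in(0,1]$. By Haussler's theorem [4], a set of hypotheses whose pairwise disagreement probabilities under $\mu$ exceed $\theta$ has size at most $e(r+1)(2e/\theta)^r\le(4e^2/\theta)^r$. A maximal such set covers the margin vectors with $L_2(\mu)$-radius $2\sqrt\theta$. Take $\theta=4e^2j^{-1/r}$. If this exceeds $1$, the zero vector alone is a cover.

4. Let $L=\lceil\log_2m\rceil+1$. Rank the examples along each feature, using $2^{L-1}$ positions. A threshold condition selects a prefix or a suffix, which is a disjoint union of at most $L$ dyadic intervals. Each example lies in $pL$ dyadic intervals in total. So the indicator that an example satisfies a condition is the inner product of two zero-one vectors, of norms $\sqrt{pL}$ and at most $\sqrt L$. A leaf is a conjunction of $D$ conditions, some possibly trivial. Tensor products therefore factor the leaf indicators with norm product at most $(L\sqrt p)^D$. A tree is a signed sum of at most $2^D$ leaf indicators, and multiplying by the labels changes no norm. ∎

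## Appendix C. Proofs of the lower bounds

### C.1. Proof of Theorem 5.1

A two-sided query to a matrix $A$ returns $Ax$ and $A^\top x'$ for chosen vectors $x,x'$. We use Theorem 5.1 of [6] for the $\ell_1$ ball, in the following special case. There is $c'>0$ such that, for large even $n$ and every deterministic algorithm making at most $c'n$ two-sided queries, some $A\in[-1,1]^{(n^3-1)\times n/2}$ satisfies
$$\max_{\|x\|_1\le1}\min_i(Ax)_i\ge\frac{c'}{n^{3/2}\sqrt{\ln n}},$$
while the output $x$ of the algorithm has $\min_i(Ax)_i\le0$.

Append to $[A,-A]$ a fixed row with distinct entries in $[1,2]$. This makes the columns distinct and changes no minimum margin. Multiply the result by $\sqrt nf_n/2$ to obtain $U$. Its entries are at most $\sqrt nf_n\le1$ in absolute value. Hence $s_k\le\sqrt{n/k}\,f_n\le f_k$ for $k\le n$, and $s_k=0$ for $k>n$.

For $c=c'/4$, the optimal margin is at least $2\epsilon$. So the weights $(w^+,w^-)$ of an $\epsilon$-solution satisfy $\min_i(A(w^+-w^-))_i>0$. Two queries to $A$ simulate one call and also produce its Gibbs weights. The booster must therefore make more than $c'n/2$ calls.

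If $f_k=k^{-1/2-1/(2r)}$, the entries of $U$ are at most $n^{-1/(2r)}$ in absolute value. The zero vector is then a valid cover for $j<n$, and the columns are one for $j\ge n$. So the covering dimension is at most $r$. If $f_k=1/k$, the rows of $U$ have Euclidean norm at most $1$, so $\gamma_2(U)\le1$. Solving for $n$ in terms of $\epsilon$ gives the last two claims. ∎

### C.2. Proof of Theorem 5.2

In $K$-step pointer chasing, Alice holds $f_A:[N]\to[N]$ and Bob holds $f_B:[N]\to[N]$. Starting from $1$, the maps $f_A,f_B,f_A,\dots$ are applied for $K$ steps, and the task is to find the parity of the result. By Theorem 1.2 of [10], a deterministic protocol with $K-1$ rounds, in which Alice speaks first and which is correct with probability $2/3$ on uniform inputs, sends $\Omega(N/K)$ bits. By averaging, the same bound holds for protocols with public coins.

**Parameters.** Let $s=\lfloor r/10\rfloor\ge50$, and let $L$ be the largest even integer with $L^{-3/2-24/s}\ge\epsilon$. Set
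$$N=L^{13},\quad m=4L^8,\quad\theta=L^{-23/s},\quad\lambda=\frac1{\sqrt L\ln L},\quad A=\lambda\theta(1-\theta),\quad M=\lceil8/A\rceil .$$
For small $\epsilon$, we have $L^{-2}\le\epsilon\le A/(10L)$.

**The graph.** Form a directed graph with layers $0,\dots,L-1$. The first four layers are single vertices, joined by three *special* edges $v_0\to v_1\to v_2\to v_3$. The other layers are copies of $[N]$, and $v_3$ plays the role of $1\in[N]$. For $3\le l\le L-2$, a vertex in layer $l$ points into layer $l+1$ by $f_A$ if $l$ is odd, and by $f_B$ if $l$ is even. In the last layer, each odd-numbered vertex points to $v_0$, and the others have no outgoing edge. The path from $v_0$ closes into a cycle exactly when pointer chasing with $K=L-4$ ends at an odd number.

**The class.** Let $I_0,I_1$ be disjoint sets of $L^8$ indices each. The examples are the $m$ distinct points $(i,y)$ with $i\in I_0\cup I_1$ and $y=\pm1$, and the label of $(i,y)$ is $y$. For each vertex $v$ in layer $l$, use public coins to choose $S_v\subseteq I_{l\bmod2}$, including each index independently with probability $\theta$. Define
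$$a_v(i,y)=(-1)^l\,y\,\big(\tfrac12-2\,\mathbb I[i\in S_v]\big).$$
An edge $v\to v'$ gives the hypothesis with margin vector $a_v-a_{v'}$. This hypothesis is binary: since $S_v$ and $S_{v'}$ are disjoint, its value at $(i,y)$ is $(-1)^l(1-2\,\mathbb I[i\in S_v\cup S_{v'}])$.

Also fix a partition of the examples into $M$ parts of size at most $2m/M$. For each special edge and each part, add a *variant* of the edge's hypothesis, whose margins on that part are raised to $+1$.

**The VC dimension.** The probability that some $s$ indices lie in $s$ common sets $S_v$ is at most
$$(2L^8)^s(L^{14})^s\theta^{s^2}=(2/L)^s.$$
Suppose that this does not happen. On any $10s$ examples, the sets $S_v$ then have at most $s\sum_{j\le s}\binom{10s}j\le s(10e)^s$ different traces. The restriction of a hypothesis is determined by a sign, two such traces, and the possibly empty trace of a part. So the number of restrictions is at most
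$$2(10s+1)s^2(10e)^{2s}<2^{10s},$$
where we used $s\ge50$. Thus the VC dimension is at most $r$ with probability $1-o(1)$.

**If the path closes.** The margin vectors around the cycle sum to zero. The first two special edges have opposite margins on $I_1\times\{\pm1\}$, and the last two have opposite margins on $I_0\times\{\pm1\}$. So every example has margin $-1$ on some special edge. Take the uniform mixture over the $L$ edges of the cycle, and replace each special edge by the uniform mixture of its variants. Every margin is then at least $2/(LM)\ge A/(5L)\ge2\epsilon$. Hence every distribution has maximum edge at least $2\epsilon$.

**If the path does not close.** Let $v_0,\dots,v_{L-1}$ be the path. Put $\chi(v_l)=\min(l,3)$, and put $\chi=0$ off the path. Then $\chi$ does not decrease along any edge, and it increases by $1$ along each special edge. For $i\in I_b$, define
$$c_i=-\lambda\sum_{l\equiv b\ (\mathrm{mod}\ 2)}(-1)^l\chi(v_l)\big(\mathbb I[i\in S_{v_l}]-\theta\big),\qquad d^*(i,y)=\frac{1+yc_i}m .$$
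By Hoeffding's inequality, $\Pr[|c_i|>1]\le2e^{-2\ln^2L/9}$. So $d^*\in\Delta_{m,m/2}\subseteq\Delta_{m,\nu}$ with probability $1-o(1)$.

For a vertex $v$ in layer $l$,
$$d^*\cdot a_v=\frac1{2L^8}\sum_i(-1)^lc_i\big(\tfrac12-2\,\mathbb I[i\in S_v]\big).$$
This is an average of $2L^8$ independent terms, each bounded by $\sqrt L$, and its expectation is $A\chi(v)$. By Hoeffding's inequality, it deviates by more than $L^{-3}$ with probability at most $2e^{-L}$. With probability $1-o(1)$, no vertex has such a deviation.

In that case the hypothesis of every graph edge has $d^*\cdot u^h\le2L^{-3}$, and that of a special edge has $d^*\cdot u^h\le2L^{-3}-A$. Passing to a variant adds at most $8/M\le A$. So the optimal soft margin is at most $2L^{-3}<\epsilon$, and the distribution in any $\epsilon$-solution has maximum edge below $2\epsilon$.

**The protocol.** Alice knows the hypotheses of the edges leaving odd layers, and Bob knows those of the edges leaving even layers. With probability $1-o(1)$, all $|S_v|\le L^8/4$. Then Alice's hypotheses equal $-1$ on most examples and Bob's equal $+1$ on most, so their two sets are disjoint.

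Both players simulate the booster with public coins. For each call, Alice sends the logarithm of her part of the partition function and the Gibbs average over her hypotheses, each to $O(1/\epsilon)$ bits per number. Bob combines these with his own and returns a rounded answer with error at most $\zeta$. A call thus takes two rounds and $O(m/\epsilon)=O(L^{10})$ bits.

Suppose that the booster makes at most $(L-7)/4$ calls. The players run it twice, stopping any run that exceeds this number. They then use two more rounds to check whether either output distribution has maximum edge below $2\epsilon$. This decides the parity with probability at least $8/9-o(1)$. The protocol has at most $L-5=K-1$ rounds and sends $O(L^{11})=o(N/K)$ bits, which contradicts [10].

The booster therefore makes $\Omega(L)=\Omega(\epsilon^{-2s/(3s+48)})$ calls. Finally,
$$\frac{2s}{3s+48}=\frac23-\frac{32}{3s+48}\ge\frac23-\frac{107}r.\qquad∎$$
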